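\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\IL}{\mathcal{I}_L}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\MOT}{\mathrm{MOT}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Greedy}{\mathrm{Greedy}}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title[Adversarial Training Lower Bounds in Sublinear Time]{Computing Adversarial Training Lower Bounds in Multiclass Classification in Truly Sublinear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

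\begin{abstract}
Lower bounds on the adversarial risk in $K$-class classification can be computed from a stratified multimarginal optimal transport (MOT) problem. Its variables are indexed by the set $\IL$ of feasible interactions among at most $L$ data points. Garc\'ia Trillos, Jacobs, Kim and Werenski solve this problem to accuracy $\delta$ in $\widetilde O(L^2K^2|\IL|/\delta^2)$ operations. Faster solvers are known, but they also read every interaction. We show that this is unnecessary. For every fixed $L$ and $\delta$ there is $\gamma>0$ such that, for any empirical measure and any costs, $O(|\IL|^{1-\gamma})$ operations give the value to accuracy $\delta$, together with pointwise access to exactly feasible $\delta$-optimal primal and dual solutions. The same method estimates an arbitrary bounded-cost MOT problem with $L$ marginals on $n$ points in $O(n^{L-\gamma})$ operations. To our knowledge, such a bound was known only for two marginals. We also show that, for every $L$, the saving $\gamma$ must tend to zero with $\delta$.
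\end{abstract}

\maketitle

\section{Introduction}

In adversarial training, a classifier is evaluated on data that an adversary may move by a distance $\varepsilon$. The smallest risk that any classifier can achieve in this setting is a benchmark for trained models and a guide to the choice of $\varepsilon$. For $K$ classes, this risk is determined by a multimarginal optimal transport (MOT) problem \cite{GJK}, or equivalently by a linear program on a conflict hypergraph \cite{Dai}. The variables correspond to \emph{interactions}: groups of differently labeled points that the adversary can move to a common location. Keeping only the set $\IL$ of interactions with at most $L$ points gives a lower bound on the risk.

The starting point of this paper is the main theorem of Garc\'ia Trillos, Jacobs, Kim and Werenski \cite{GJKW}. It states that, when the finite costs are bounded, a Sinkhorn algorithm solves the truncated problem to accuracy $\delta$ in $\widetilde O(L^2K^2|\IL|/\delta^2)$ operations. The factor multiplying $|\IL|$ can be reduced by known methods. The problem is a packing linear program, so the solver of Allen-Zhu and Orecchia \cite{AZO} needs $\widetilde O(L|\IL|/\delta)$ operations. For ordinary MOT with $L$ marginals on $n$ points, Augustino et al.\ \cite{Aug} obtain $\widetilde O(L^2n^L/\delta)$ in this way.

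The factor $|\IL|$ itself, which can be of order $N^L$ for $N$ data points, is present in all of these bounds. It cannot be avoided if the whole plan has to be written down: this takes $\Omega(n^L/\log^2n)$ cost queries already at a small constant accuracy \cite{Aug}. A lower bound on the risk, however, is a single number. For estimating the value of an MOT problem at constant accuracy, the results of \cite{Aug} leave a gap between $n^{L-1}$ and $n^L$.

The closest results to ours concern two marginals. Bhattacharya, Kiss and Saranurak \cite{BKS} estimate the size of a maximum matching within $\delta n$ in time $n^{2-\Omega_\delta(1)}$, given the adjacency matrix, and they provide pointwise access to the matching. Beretta and Rubinstein \cite{BR} extend the estimate to optimal transport with an arbitrary bounded cost. Azarmehr, Behnezhad, Roghani and Rubinstein \cite{ABRR} show that the exponent must tend to $2$ as $\delta\to0$. Local algorithms whose cost is a $\delta$-dependent power of the maximum degree are also known for matchings \cite{YYI,CR}, but they give nothing on dense instances.

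We keep the architecture of \cite{BKS}, namely a bounded number of calls to a matching oracle for a subgraph induced by a hidden set of vertices. Both of its components have to be replaced when $L\geq3$. Augmenting paths are no longer available. Moreover, the oracle of \cite{BKS} proceeds by learning vertices that lie outside the hidden set, whereas in a hypergraph all one may be able to learn is that certain \emph{groups} of vertices are not contained in it.

\subsection{Our contributions}
Fix $L\geq2$ and $\delta>0$.
\begin{itemize}
\item We replace the factor $|\IL|$ in the main theorem of \cite{GJKW} by $|\IL|^{1-\gamma}$, where $\gamma=\gamma(L,\delta)>0$ (Theorem \ref{thm:main}). This holds for every uniformly weighted data set, whether its interactions are sparse or dense, with no dependence on $K$ or on the size of the costs. The algorithm returns the lower bound on the risk and pointwise access to an attack and to dual potentials.
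\item If $\IL$ has not been constructed, $O(N^{L-\gamma})$ operations and cost evaluations suffice, for arbitrary weights. The value of any MOT problem with costs in $[0,1]$ can be estimated in $O(n^{L-\gamma})$ operations (Theorem \ref{thm:weights}).
\item We extend the lower bound of \cite{ABRR} to every $L$ (Theorem \ref{thm:lower}). Thus the optimal exponent for estimating the value is strictly less than $L$ for each $\delta>0$ and tends to $L$ as $\delta\to0$.
\end{itemize}
The improvement concerns the growth in the size of the data at fixed $L$ and $\delta$. Our $\gamma$ is exponentially small in a polynomial of $L/\delta$, and the hidden constants are large. We make no claim of practical speed.

\subsection{Outline}
Section \ref{sec:prelim} fixes the problem and the model of computation. Section \ref{sec:alg} describes the algorithms and, in Section \ref{sec:results}, states the main theorems. Section \ref{sec:conclusion} lists open questions. The proofs are in Appendix \ref{sec:appendix}.

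\section{Preliminaries}\label{sec:prelim}

\subsection{Basic concepts and notation}
A \emph{hypergraph} on a set $V$ of size $N$ is a family of nonempty subsets of $V$, called edges, each of size at most $L$. It has at most $N^L$ edges. A \emph{matching} is a family of disjoint edges. For $W\subseteq V$, we write $G[W]$ for the family of edges of $G$ contained in $W$. For a function $h$ on vertices and a function $z$ on edges, put
\[
h(e):=\sum_{v\in e}h(v),\qquad \ell_z(v):=\sum_{e\ni v}z(e).
\]
We call $\ell_z$ the \emph{load} of $z$. The norm $\|\cdot\|$ is the $\ell^1$ norm.

Arithmetic operations, comparisons, memory accesses and uniform random draws have unit cost. Families of sets of size at most $L$ are stored in search trees, at $O(\log N)$ operations per access. From now on, constants in $O(\cdot)$ may depend on $L$ and on the accuracy parameters, and on nothing else.

\subsection{Adversarial training and the truncated MOT problem}
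Let $\mu$ be a probability measure whose support $V$ consists of $N$ labeled points, with labels in $\{1,\dots,K\}$. Each nonempty set $e$ of points with distinct labels has a cost $c(e)\in[0,\infty]$, and singletons have cost $0$. Let $\IL$ be the family of such sets with $|e|\leq L$ and $c(e)<\infty$. Then $N\leq|\IL|\leq N^L$. The truncated stratified MOT problem of \cite{GJKW} is
\begin{equation}\label{eq:primal}
\OPT_L:=\min\Big\{\sum_{e\in\IL}(1+c(e))\pi(e)\ :\ \pi\geq0,\ \ell_\pi=\mu\Big\},
\end{equation}
and its dual is
\begin{equation}\label{eq:dual}
\max\big\{\langle g,\mu\rangle\ :\ g(e)\leq1+c(e)\text{ for all }e\in\IL\big\}.
\end{equation}
In adversarial training, $c(e)$ is $0$ if the features of the points of $e$ lie in a common closed ball of radius $\varepsilon$, and $\infty$ otherwise. The optimal adversarial risk then equals $1-\OPT_K$ \cite{GJK}, so it is at least $1-\OPT_L$. Our results hold for general $c$.

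We consider two forms of input. Under \emph{list access}, each point has an array of known length that holds, in arbitrary order, the interactions containing it and their costs. Under \emph{cost access}, we can only read labels and evaluate $c$. Each access counts as one operation.

\subsection{An equivalent packing problem}
Let $E$ be a hypergraph with rewards $w:E\to(-\infty,1]$. A \emph{packing} is a function $z\geq0$ on $E$ with $\ell_z\leq1$. A \emph{cover} is a function $h:V\to[0,1]$ with $h(e)\geq w(e)$ for all $e\in E$. By weak duality, the \emph{gap} $\|h\|-\langle w,z\rangle$ is nonnegative.

For $E=\IL$ we use the rewards $w(e):=(|e|-1-c(e))/L$. Every feasible $\pi$ in \eqref{eq:primal} has $\sum_e|e|\pi(e)=1$, and therefore
\begin{equation}\label{eq:reward}
\sum_e(1+c(e))\pi(e)=1-L\langle w,\pi\rangle.
\end{equation}
Singletons have reward $0$. Hence any $\pi\geq0$ with $\ell_\pi\leq\mu$ can be made feasible, without changing $\langle w,\pi\rangle$, by putting the missing mass on singletons.

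The following definition lets us treat both forms of input at once.

\begin{definition}
An \emph{$(N,D)$-table} of $E$ is an $N\times D$ array whose row $v$ contains each edge through $v$ exactly once, with its reward if there is one, and is blank elsewhere. The table need not be stored, but each entry must be computable in $O(1)$ operations.

Given such a table, a function on $V$ is \emph{$q$-local} if it can be evaluated at any vertex in at most $qD$ operations. A function on $E$ is $q$-local if its nonzero values on the edges through any given vertex can be listed in at most $qD$ operations. A set is $q$-local if its indicator is.
\end{definition}

Our local objects depend on stored data and on independent random ranks attached to edges. A rank is drawn when it is first needed and is then stored. This is equivalent to drawing all ranks in advance, so the answers to all queries describe one fixed object.

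\section{Algorithms}\label{sec:alg}

The outer algorithm keeps a price for each vertex and raises prices along matchings of underpriced edges. It needs a number of rounds that does not depend on $N$. There is no time to compute all prices, so they are kept as local functions. The main task is to find a large matching of underpriced edges after looking at a vanishing fraction of the prices and of the edges.

Sections \ref{sec:greedy}--\ref{sec:match} solve this task in the following setting. We are given a constant $\gamma_0\in(0,1)$, an $(N,D)$-table of $E$, an integer $k$ with $N^{\gamma_0}\leq k\leq N$, and a $k$-local set $W\subseteq V$. We assume that $N$ is large in terms of $L$ and $\gamma_0$, so that a factor $O(\log N)$ can be bounded by $k$. Put
\begin{equation}\label{eq:scales}
d_0:=k,\qquad d_{i+1}:=d_i^{\,50L^2},\qquad \Delta:=d_L,\qquad s:=\lceil4(L+1)/\gamma_0\rceil.
\end{equation}

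\subsection{Sparse hypergraphs}\label{sec:greedy}
On sparse hypergraphs we use the local simulation of the random greedy algorithm \cite{NO,YYI}, with a cutoff as in \cite{LRY,BKS}.

Let $G\subseteq E$ and let $d\geq k$ be an integer. Let $Z^0$ be the set of vertices that lie in more than $d^2$ edges of $G$. Give the edges of $G[W\setminus Z^0]$ fresh independent uniform ranks, and consider the maximal matching obtained by scanning them in increasing rank. To test whether $e$ belongs to it, recursively test the edges of lower rank that meet $e$, in increasing rank, and stop at the first one that belongs to it. Answers are reused within a single test. If the test started at $e$ visits more than $d^4$ distinct edges, abandon it and call $e$ \emph{undecided}.

We define $\Greedy(G,d):=(M,Z)$. Here $M$ consists of the decided edges of the greedy matching, and $Z$ is the union of $Z^0$, the edges of $M$, and the undecided edges.

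\begin{lemma}\label{lem:greedy}
Suppose that $G$ is $k$-local. Then $M$ is a matching in $G[W]$, the set $Z$ meets every edge of $G[W]$, and both are $d^{10}$-local. If moreover $|G|\leq Nd$, then $\E\big[|Z|-L|M|\big]\leq2L^2N/d$.
\end{lemma}

\subsection{Explaining a dense hypergraph}\label{sec:explain}
Say that a family $F$ of sets \emph{explains} an edge $e$ if some member of $F$ is contained in $e$. Given a distribution on explicitly known edges, we want a small explicit family $F$ that explains most of them. We also want $F[W]$ to be met by a set of vertices not much larger than a matching that we have found in $E[W]$.

Algorithm \ref{alg:explain} first removes from $W$ a greedy cover of a sample of the edges. The remaining set $I$ contains almost no edges. It then tests a few small sets for containment in $I$, and uses the outcome to predict many other sets that are not contained in $I$. This is the idea of the container method \cite{BMS,ST15}. Step 4 follows its random sampling version for simple hypergraphs \cite{ST16}, and families of small sets that explain a hypergraph appear in \cite{CS}.

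Such predictions are accurate only when codegrees are small, which we cannot assume. Steps 1 and 2 deal with this by cutting each edge into frequent blocks, no two of which are frequent together. The separation of the scales $d_i$ then makes the number of tests small enough to pay for the cost of each test.

\begin{algorithm}[ht]
\caption{Explain}\label{alg:explain}
\begin{algorithmic}
\Require An explicit hypergraph $H\subseteq E$ and a probability measure $\nu$ on $H$.
\State \textbf{Step 1.} For each nonempty subset $S$ of an edge of $H$, compute $\nu[S]:=\nu\{e:S\subseteq e\}$. For $0\leq i\leq L$, let $U_i:=\{S:\nu[S]\geq1/(Nd_i)\}$.
\State \textbf{Step 2.} For each $e\in H$ all of whose singletons are in $U_0$, let $r_i(e)$ be the least number of members of $U_i$ that partition $e$. Choose $i<L$ with $r_i(e)=r_{i+1}(e)=:r$ and a partition $S_1(e),\dots,S_r(e)$ of $e$ into members of $U_i$. Put $e$ in the class $H_{i,r}$.
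\State \textbf{Step 3.} For $0\leq i<L$, let $G_i$ be the set of edges seen in $Nd_i^{4L}$ independent draws from $\nu$. Define $(M_i,Z_i):=\Greedy(G_i,d_i^{4L})$ and $I_i:=W\setminus Z_i$.
\State \textbf{Step 4.} For each class $H_{i,r}$, put $p:=d_i^{-41L}$ and do the following for $j=r,\dots,1$. Sample each member of $U_i$ independently with probability $p$, and let $R$ consist of the sampled sets that are contained in $I_i$. For $S\in U_i$ compute
\[
\widehat\rho(S):=p^{1-j}\,\nu\left\{e\in H_{i,r}\ :\
\begin{aligned}
&S_a(e)\in R\text{ for }a<j,\quad S_j(e)=S,\\
&S_a(e)\notin F_{i,r,a}\text{ for }a>j
\end{aligned}\right\},
\]
and set $F_{i,r,j}:=\{S\in U_i:\widehat\rho(S)>1/(Nd_i^{3j})\}$.
\State \textbf{Step 5.} Let $F:=\bigcup_{i,r,j}F_{i,r,j}$ and $Z:=\bigcup_iZ_i$. Define $Y$ as the union of $Z$, the set of vertices in more than $\Delta^2$ members of $F$, and all members of $F[W\setminus Z]$.
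\Ensure $F$ explicitly, and $Y,M_0,\dots,M_{L-1}$ as local objects.
\end{algorithmic}
\end{algorithm}

The index $i$ in Step 2 exists because $L\geq r_0(e)\geq\dots\geq r_L(e)\geq1$.

\begin{lemma}\label{lem:explain}
Algorithm \ref{alg:explain} uses $O((|H|+N\Delta)\log N+ND/k)$ operations in expectation, and its output has the following properties.
\begin{enumerate}
\item[(a)] $|F|\leq2^LN\Delta$, the set $Y$ meets every member of $F[W]$, and each $M_i$ is a matching in $E[W]$. The sets $Y$ and $M_i$ are $\Delta^3$-local.
\item[(b)] $\E\,\nu\{e:F\text{ does not explain }e\}\leq2/k$.
\item[(c)] $\E\big[|Y|-L\sum_i|M_i|\big]\leq O(N/k)$.
\end{enumerate}
\end{lemma}

\subsection{Matchings and covers in an induced hypergraph}\label{sec:match}
Algorithm \ref{alg:match} calls Algorithm \ref{alg:explain} repeatedly on a sample of the table, increasing the weight of the unexplained edges. This is the reweighting of Clarkson \cite{Cla} and of boosting \cite{Fre}. The edges of $E$ that are left unexplained by most calls form a sparse hypergraph. They can be recognized without consulting $W$, so Lemma \ref{lem:greedy} applies to them.

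\begin{algorithm}[ht]
\caption{Match and cover}\label{alg:match}
\begin{algorithmic}
\Require An $(N,D)$-table of $E$ and a $k$-local set $W$.
\State \textbf{Step 1.} If $D\leq\Delta^2$, let $H:=\emptyset$. Otherwise let $H$ be the set of edges found in $\lceil ND/k^2\rceil$ independent uniformly random entries of the table.
\State \textbf{Step 2.} For $l=1,\dots,s$, run Algorithm \ref{alg:explain} on $H$ with $\nu(e)$ proportional to $k^{u(e)}$, where $u(e)$ is the number of $l'<l$ such that $F_{l'}$ does not explain $e$. Call the output $F_l,Y_l,M_{l,0},\dots,M_{l,L-1}$. If $H=\emptyset$, take all these sets empty.
\State \textbf{Step 3.} Define $E_*$ as the set of edges of $E$ that are explained by $F_l$ for fewer than $s/2$ values of $l$. Define $(M_*,Z_*):=\Greedy(E_*,\Delta^2)$.
\Ensure $x:=L\one_{M_*}+\frac{2L}{s}\sum_{l,i}\one_{M_{l,i}}$ and $y:=\one_{Z_*}+\frac2s\sum_l\one_{Y_l}$.
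\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:match}
Let $B:=21(50L^2)^L$. Algorithm \ref{alg:match} uses $O(ND/k)$ operations in expectation. Its outputs $x$ and $y$ are $k^B$-local and satisfy:
\begin{enumerate}
\item[(a)] $x$ is supported on $E[W]$, $sx$ is integer valued, and $\ell_x\leq3L^2$;
\item[(b)] $y(e)\geq1$ for all $e\in E[W]$;
\item[(c)] $\E\big[\|y\|-\|x\|\big]\leq O(N/k)$.
\end{enumerate}
\end{proposition}

It is essential that neither $B$ nor the load bound $3L^2$ depends on $\gamma_0$. These two numbers will determine how small $\gamma_0$ has to be.

\subsection{Price updates}\label{sec:prices}
Now let $E$ have rewards $w\leq1$, and fix an accuracy $\xi\in(0,1/2]$. Put
\begin{equation}\label{eq:params}
J:=\Big\lceil\log_2\frac1\xi\Big\rceil,\quad \omega:=6L^2J,\quad \eta:=\frac\xi\omega,\quad T:=\Big\lceil\frac{2\omega}{\xi^2}\Big\rceil,\quad \gamma_0:=\frac{\xi}{2(2B)^T},
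\end{equation}
and let $s$ be as in \eqref{eq:scales}. Algorithm \ref{alg:prices} is online gradient descent \cite{Zin} on the prices. It handles the rewards by nested thresholds, as in \cite{CrS}.

All prices will lie in the set $\Sigma:=(\eta/s)\mathbb Z\cap[0,2]$, which has size $O(1)$. For $1\leq j\leq J$, let $E_j$ be the hypergraph on $V\times\Sigma$ with edges
\[
\{(v,\sigma(v)):v\in e\},\qquad e\in E,\quad\sigma:e\to\Sigma,\quad w(e)-\sigma(e)>2^{-j}.
\]
An $(N,D)$-table of $E$ gives an $(N|\Sigma|,D|\Sigma|^{L-1})$-table of $E_j$: a column specifies a column of the old table and the prices of the other vertices of the edge. If $W$ is the graph of a function $h:V\to\Sigma$, then $E_j[W]$ is a copy of $\{e\in E:w(e)-h(e)>2^{-j}\}$.

\begin{algorithm}[ht]
\caption{Price updates}\label{alg:prices}
\begin{algorithmic}
\Require An $(N,D)$-table of $E$ with rewards $w\leq1$, and the accuracy $\xi$.
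\State \textbf{Initialization.} $h_0:=0$ and $k_0:=\lceil N^{2\gamma_0}\rceil$.
\For{$t=0,\dots,T-1$}
\State \textbf{Step 1.} Define $W_t:=\{(v,h_t(v)):v\in V\}$. For $1\leq j\leq J$, run Algorithm \ref{alg:match} on $E_j$ and $W_t$ with $k=k_t$. Restrict the output to $W_t$ and identify $W_t$ with $V$. This gives $x_{t,j}$ on $E$ and $y_{t,j}$ on $V$.
\State \textbf{Step 2.} Define $z_t:=2\sum_jx_{t,j}$ and $y_t:=\xi+\sum_j2^{1-j}y_{t,j}$.
\State \textbf{Step 3.} Define $h_{t+1}:=\max\{0,h_t+\eta(\ell_{z_t}-1)\}$ and $k_{t+1}:=k_t^{2B}$.
\EndFor
\Ensure $z:=\frac1{(1+\xi)T}\sum_tz_t$ and $h:=\min\big\{1,\frac1T\sum_t(h_t+y_t)\big\}$.
\end{algorithmic}
\end{algorithm}

The functions in Algorithm \ref{alg:prices} are never tabulated. They are evaluated only where a later step or a query asks for them.

\subsection{Theoretical results}\label{sec:results}
We begin with the guarantee for the packing problem.

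\begin{theorem}\label{thm:packing}
Let $L\geq2$, $\xi\in(0,1/2]$, and let $\gamma_0$ be as in \eqref{eq:params}. Given an $(N,D)$-table with rewards $w\leq1$, a randomized algorithm using $O(DN^{1-\gamma_0})$ operations produces a packing $z$ and a cover $h$, both $O(N^\xi)$-local, and a number $\widehat\Psi$. With probability at least $1-1/N$,
\[
\|h\|-\langle w,z\rangle\leq24\xi N\qquad\text{and}\qquad|\widehat\Psi-\langle w,z\rangle|\leq\xi N.
\]
\end{theorem}

Our main result follows by building a table from either form of input.

\begin{theorem}\label{thm:main}
There is an absolute constant $C_0$ such that for all $L\geq2$ and $\delta\in(0,1/2]$ there is
\[
\gamma\geq\exp\big(-C_0L^5\delta^{-2}\log^2(L/\delta)\big)
\]
with the following property. Let $\mu$ be uniform on $N$ labeled points, with any number of classes and any costs. A randomized algorithm using
\[
O\big(|\IL|^{1-\gamma}\big)
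\]
operations under list access, or $O(N^{L-\gamma})$ operations under cost access, returns a number $\widehat R$ and a data structure. The data structure represents a feasible solution $\pi$ of \eqref{eq:primal} and a feasible solution $g$ of \eqref{eq:dual}. With probability at least $1-1/N$,
\[
1-\OPT_L-\delta\leq\widehat R\leq1-\OPT_L
\quad\text{and}\quad
\sum_e(1+c(e))\pi(e)-\langle g,\mu\rangle\leq\delta.
\]
Given any point $v$, the data structure returns $g(v)$ and all pairs $(e,\pi(e))$ with $v\in e$ and $\pi(e)>0$. This takes $O(|\IL|/N^{1-\delta})$ operations under list access and $O(N^{L-1+\delta})$ operations under cost access.
\end{theorem}

\begin{remark}
In adversarial training, the data structure lets the adversary attack any given point $v$. It chooses $e\ni v$ with probability $N\pi(e)$ and moves $v$ to the center of a fixed $\varepsilon$-ball containing $e$. The labels in $e$ are distinct, so every classifier has accuracy at most $\sum_e\pi(e)$ against this attack. For the $\ell^2$ and $\ell^\infty$ norms on $\R^p$, one cost evaluation takes $O(p)$ operations. The computation from raw data then takes $O(pN^{L-\gamma})$ operations and never constructs $\IL$.
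\end{remark}

Next we allow arbitrary weights. For probability vectors $\mu_1,\dots,\mu_L$ on $n$ points and a tensor $C$ with entries in $[0,1]$, let $\MOT(C)$ be the minimum of $\langle C,\pi\rangle$ over all couplings $\pi$ of $\mu_1,\dots,\mu_L$.

\begin{theorem}\label{thm:weights}
Let $L,\delta,\gamma$ be as in Theorem \ref{thm:main}.
\begin{enumerate}
\item[(a)] Let $\mu$ be arbitrary and put $\kappa:=N\max_v\mu(v)$. A number that lies in $[1-\OPT_L-\delta,\,1-\OPT_L]$ with probability at least $1-1/N$ can be computed in $O(N^{L-\gamma})$ operations under cost access, and in $O(N+\kappa^L|\IL|^{1-\gamma})$ operations under list access.
\item[(b)] For arbitrary marginals, $\MOT(C)$ can be estimated within $\delta$, with probability at least $1-1/n$, using $O(n^{L-\gamma})$ operations and entries of $C$.
\end{enumerate}
\end{theorem}

Finally, $\gamma$ cannot be chosen independently of $\delta$.

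\begin{theorem}\label{thm:lower}
For all $L\geq2$ and $\beta>0$ there is $\delta>0$ such that estimating $\MOT(C)$ within $\delta$, with probability at least $2/3$, requires reading $\Omega(n^{L-\beta})$ entries of $C$. This holds even for uniform marginals and entries in $\{0,1\}$. Estimating $\OPT_L$ within $\delta/L$ requires $\Omega(N^{L-\beta})$ accesses under either form of input, even for $K=L$ and uniform $\mu$.
\end{theorem}

\section{Conclusion and future works}\label{sec:conclusion}

At any fixed truncation level and accuracy, the adversarial training lower bound can be computed from a polynomially small fraction of the interactions. The same holds for the value of a general MOT problem with bounded cost.

We do not know the rate at which the best possible $\gamma$ tends to zero. Our exponent loses a constant factor in each round of price updates, so a bound polynomial in $\delta$ would need another idea. We also do not know whether the factor $\kappa^L$ in Theorem \ref{thm:weights}(a) is necessary. A last question is whether the geometry of $\ell^2$ or $\ell^\infty$ balls permits a saving large enough to matter in practice.

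\appendix
\section{Appendix}\label{sec:appendix}

\subsection{Proof of Lemma \ref{lem:greedy}}
We use the following theorem of Yoshida, Yamamoto and Ito \cite{YYI}. Take a graph with $a$ nodes and $b$ edges, and order its nodes uniformly at random. Then the recursive membership test for the greedy maximal independent set, started at a uniformly random node, makes at most $1+b/a$ calls in expectation. In particular, the number of nodes visited, summed over all starting nodes, has expectation at most $a+b$.

\begin{proof}
Every edge of the greedy matching is in $M$ or is undecided. That matching is maximal in $G[W\setminus Z^0]$, so $Z$ meets every edge of $G[W]$.

Membership in $W$ and in $Z^0$ can be tested in $O(kD)$ operations. A visited edge meets at most $Ld^2$ edges of $G$. Finding those that lie in $W\setminus Z^0$, sorting them and looking up stored answers takes $O(d^2kD)$ operations. A query at a vertex outside $Z^0$ starts at most $d^2$ tests, each of which processes at most $d^4$ edges. Its cost is $O(d^8kD)$, which is at most $d^{10}D$.

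Now suppose that $|G|\leq Nd$. Then $|Z^0|\leq LN/d$. The intersection graph of $G[W\setminus Z^0]$ has at most $Nd$ nodes and maximum degree at most $Ld^2$, so $a+b\leq LNd^3$. By Markov's inequality, the expected number of undecided edges is at most $LN/d$. Hence $\E[|Z|-L|M|]\leq LN/d+L^2N/d$.
\end{proof}

\subsection{Analysis of Algorithm \ref{alg:explain}}

\begin{proof}[Proof of Lemma \ref{lem:explain}]
Since $\sum_S\nu[S]\leq2^L$, we have
\begin{equation}\label{eq:Ui}
|U_i|\leq2^LNd_i.
\end{equation}
Also, for $e\in H_{i,r}$ and $a\neq b$,
\begin{equation}\label{eq:codegree}
\nu[S_a(e)\cup S_b(e)]<\frac1{Nd_{i+1}}.
\end{equation}
Otherwise, merging these two blocks would partition $e$ into $r-1$ members of $U_{i+1}\supseteq U_i$, contrary to $r_{i+1}(e)=r$.

\emph{Part (a) and the running time.}
The bound on $|F|$ follows from $F\subseteq U_L$ and \eqref{eq:Ui}. A member of $F[W]$ either meets $Z$ or is contained in $Y$, so it meets $Y$.

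We store $G_i$ and $F$ with their incidence lists and degrees. Since $G_i\subseteq E$ has degrees at most $D$, it is $k$-local. By Lemma \ref{lem:greedy}, $M_i$ is a matching in $E[W]$, and $M_i$, $Z_i$ and $I_i$ are $O(d_i^{40L})$-local. To test whether $v\in Y$, we test whether $v\in Z$ and look up its degree in $F$. If this degree is at most $\Delta^2$, we examine each member of $F$ through $v$. The cost is $O(\Delta^2d_{L-1}^{40L}D)\leq\Delta^3D$.

Apart from the tests of containment in $I_i$, the algorithm uses $O((|H|+N\Delta)\log N)$ operations, because $d_i^{4L}\leq\Delta$ for $i<L$. For each of the $O(1)$ triples $(i,r,j)$, the expected cost of those tests is
\[
O\big(p|U_i|\,d_i^{40L}D\big)=O\big(NDd_i^{1-L}\big)=O(ND/k).
\]

\emph{The main estimate.}
Fix a class $H_{i,r}$ and write $d=d_i$, $I=I_i$, $F_j=F_{i,r,j}$ and $\tau_j=1/(Nd^{3j})$. For $0\leq j\leq r$, put
\[
\alpha_j:=\nu\{e\in H_{i,r}:S_a(e)\subseteq I\text{ for }a\leq j,\ S_a(e)\notin F_a\text{ for }a>j\}.
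\]
We claim that
\begin{align}
\E\alpha_j&\leq2^{L+1}d^{-3j-2}&&(0\leq j\leq r),\label{eq:alpha}\\
\E|F_j[I]|&\leq2^{L+1}N/d^2&&(1\leq j\leq r).\label{eq:errors}
\end{align}

We first prove \eqref{eq:alpha} for $j=r$. A fixed set $X\subseteq V$ with $\nu(H[X])>d^{-4L}$ contains no edge of $G_i$ with probability at most $\exp(-N)$. The set $I$ contains no edge of $G_i$, by Lemma \ref{lem:greedy}. A union bound over all $X$ gives
\[
\E\alpha_r\leq\E\,\nu(H[I])\leq d^{-4L}+2^N\exp(-N)\leq2d^{-3r-2}.
\]
Here we used $4L\geq3r+2$ and the fact that $d$ is at most a fixed power of $N$.

Now fix $1\leq j\leq r$, and condition on everything that precedes the sample used to define $F_j$. This fixes $I$ and $F_{j+1},\dots,F_r$. For $S\in U_i$, let $H(S)$ be the set of $e\in H_{i,r}$ such that
\[
S_a(e)\subseteq I\ \ (a<j),\qquad S_j(e)=S,\qquad S_a(e)\notin F_a\ \ (a>j).
\]
Put $\rho(S):=\nu(H(S))$. Then
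\begin{equation}\label{eq:alpharho}
\alpha_j=\sum_{S\in U_i,\ S\subseteq I}\rho(S),\qquad\alpha_{j-1}=\sum_{S\in U_i\setminus F_j}\rho(S).
\end{equation}
Let $X_e$ be the indicator that the $j-1$ distinct sets $S_1(e),\dots,S_{j-1}(e)$ are all sampled. We have $\widehat\rho(S)=p^{1-j}\sum_{e\in H(S)}\nu(e)X_e$, so $\widehat\rho(S)$ has mean $\rho(S)$.

For $e,e'\in H(S)$, the covariance of $X_e$ and $X_{e'}$ is at most $p^{j-1}$. It vanishes unless $S_a(e)=S_b(e')$ for some $a,b<j$, and in that case $e'\supseteq S_a(e)\cup S_j(e)$. By \eqref{eq:codegree}, for fixed $e$ these edges $e'$ have total mass at most $L/(Nd_{i+1})$. Therefore
\[
\operatorname{Var}\widehat\rho(S)\leq\frac{Lp^{-L}}{Nd_{i+1}}\,\rho(S)=\frac{Ld^{-9L^2}}{N}\,\rho(S)\leq\frac{\tau_j}2\,\rho(S).
\]
If $\rho(S)>2\tau_j$, then $S\notin F_j$ implies $\widehat\rho(S)<\rho(S)/2$. Chebyshev's inequality then gives
\[
\rho(S)\,\Prob(S\notin F_j)\leq2\tau_j.
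\]
The same inequality is trivial if $\rho(S)\leq2\tau_j$. Summing over $S$ and using \eqref{eq:Ui} and \eqref{eq:alpharho}, we obtain
\[
\E\alpha_{j-1}\leq2\tau_j|U_i|\leq2^{L+1}d^{1-3j},
\]
which is \eqref{eq:alpha} for the index $j-1$. This completes the proof of \eqref{eq:alpha}.

Under the same conditioning, Markov's inequality gives $\Prob(S\in F_j)\leq\rho(S)/\tau_j$. We sum over $S\subseteq I$ and remove the conditioning to get $\E|F_j[I]|\leq\E\alpha_j/\tau_j$. Together with \eqref{eq:alpha}, this proves \eqref{eq:errors}.

\emph{Part (b).}
An edge that lies in no class contains a vertex $v$ with $\nu[\{v\}]<1/(Nk)$. Such edges have total mass at most $1/k$. The unexplained edges in a class have mass at most the corresponding $\alpha_0$. By \eqref{eq:alpha}, the expected unexplained mass is at most $1/k+L^22^{L+1}/k^2\leq2/k$.

\emph{Part (c).}
Since $W\setminus Z\subseteq I_i$ for every $i$,
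\[
|Y|\leq\sum_i|Z_i|+\frac{L|F|}{\Delta^2}+L\sum_{i,r,j}|F_{i,r,j}[I_i]|.
\]
The second term is $O(N/k)$ by part (a), and the third has expectation $O(N/k)$ by \eqref{eq:errors}. Since $|G_i|\leq Nd_i^{4L}$, Lemma \ref{lem:greedy} gives $\E[|Z_i|-L|M_i|]\leq O(N/k)$.
\end{proof}

\subsection{Analysis of Algorithm \ref{alg:match}}

\begin{proof}[Proof of Proposition \ref{prop:match}]
If $D\leq\Delta^2$, there is no preprocessing. Otherwise $|H|=O(ND/k^2)$ and $N\Delta\leq ND/\Delta$. As $s=O(1)$, Lemma \ref{lem:explain} bounds the expected cost by $O(ND/k)$.

To list the edges of $E_*$ through a vertex, we read its row and look up all subsets of each edge in $F_1,\dots,F_s$. This takes $O(D\log N)$ operations, so $E_*$ is $k$-local. By Lemma \ref{lem:greedy}, $M_*$ and $Z_*$ are $\Delta^{20}$-local. With Lemma \ref{lem:explain}(a), it follows that $x$ and $y$ are $\Delta^{21}$-local, and $\Delta^{21}=k^B$.

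All the matchings lie in $E[W]$, and $\ell_x\leq L+2L^2$. This gives (a). For (b), let $e\in E[W]$. If $e\in E_*$, then $e$ meets $Z_*$. Otherwise $e$ contains a member of $F_l[W]$ for at least $s/2$ values of $l$, and it meets $Y_l$ for each of them. In both cases $y(e)\geq1$.

For (c), we first show that
\begin{equation}\label{eq:residual}
\Prob(|E_*|>N\Delta^2)\leq2/N.
\end{equation}
If $D\leq\Delta^2$, then $|E|\leq N\Delta^2$ and there is nothing to prove. Suppose that $D>\Delta^2$.

Let $\Phi_l$ be the total weight $\sum_{e\in H}k^{u(e)}$ after $l$ calls. Then $\Phi_0\leq N^L$. By Lemma \ref{lem:explain}(b), the expectation of $\Phi_l$ given the earlier calls is at most $(1+k\cdot2/k)\Phi_{l-1}=3\Phi_{l-1}$. An edge of $H\cap E_*$ has final weight at least $k^{s/2}$. Using $k\geq81$ and the definition of $s$, we get
\[
\Prob(H\cap E_*\neq\emptyset)\leq N^L3^sk^{-s/2}\leq N^Lk^{-s/4}\leq1/N.
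\]
The set $E_*$ is determined by $(F_1,\dots,F_s)$. By Lemma \ref{lem:explain}(a), it therefore belongs to a fixed collection of at most
\[
(N^L+1)^{s2^LN\Delta}=\exp(O(N\Delta\log N))
\]
subsets of $E$. A fixed set of more than $N\Delta^2$ edges is disjoint from $H$ with probability at most $\exp(-N\Delta^2/k^2)$. Since $\Delta\geq k^4$, the probability that this happens for some set in the collection is at most $1/N$. This proves \eqref{eq:residual}.

Finally,
\[
\|y\|-\|x\|=\big(|Z_*|-L|M_*|\big)+\frac2s\sum_{l=1}^s\Big(|Y_l|-L\sum_i|M_{l,i}|\Big).
\]
The first term is always at most $N$. By Lemma \ref{lem:greedy} and \eqref{eq:residual}, its expectation is at most $2L^2N/\Delta^2+2$. Lemma \ref{lem:explain}(c) bounds the expectation of the second term. Since $k\leq N$, part (c) follows.
\end{proof}

\subsection{Analysis of Algorithm \ref{alg:prices}}

\begin{proof}[Proof of Theorem \ref{thm:packing}]
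If $N$ is bounded in terms of $L$ and $\xi$, we read the whole table and solve a linear program of bounded size. So we may assume that $N$ is large. Write $\ell_t:=\ell_{z_t}$ and $f_t(e):=w(e)-h_t(e)\leq1$.

\emph{The calls are legitimate.}
We show by induction that $h_t$ takes values in $\Sigma$ and that $W_t$ is $k_t$-local. This is clear for $t=0$. By \eqref{eq:params}, $k_t\leq k_T=O(N^\xi)$, and so $(N|\Sigma|)^{\gamma_0}\leq k_t\leq N|\Sigma|$. Thus, if the claim holds for $t$, Proposition \ref{prop:match} applies in round $t$, conditionally on the earlier rounds.

It shows that $\ell_t\leq6L^2J=\omega$, that $s\ell_t$ is integer valued, and that $z_t$ is supported on edges with $f_t>0$. If $h_t(v)\geq1$, no such edge contains $v$, so the price of $v$ decreases. Otherwise $h_{t+1}(v)\leq1+\eta\omega\leq2$. Hence $h_{t+1}$ takes values in $\Sigma$. Moreover, $z_t$, $y_t$ and $h_{t+1}$ are $O(k_t^B)$-local, so $W_{t+1}$ is $k_{t+1}$-local.

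It follows that $z$ and $h$ are $O(N^\xi)$-local. The $TJ=O(1)$ calls cost $O(ND/k_0)=O(DN^{1-2\gamma_0})$ operations in expectation.

\emph{Feasibility.}
The update rule gives $\eta\sum_t(\ell_t-1)\leq h_T\leq2$ at every vertex. Therefore
\begin{equation}\label{eq:avgload}
\frac1T\sum_t\ell_t\leq1+\frac2{\eta T}\leq1+\xi,
\end{equation}
and $z$ is a packing.

Next we check that $y_t(e)\geq f_t(e)$ for every edge $e$. If $f_t(e)\leq2^{-J}$, this follows from $y_t\geq\xi\geq2^{-J}$. Otherwise $2^{-j}<f_t(e)\leq2^{1-j}$ for some $1\leq j\leq J$, and $y_{t,j}(e)\geq1$ by Proposition \ref{prop:match}(b). Thus $(h_t+y_t)(e)\geq w(e)$ for all $e$. Averaging over $t$ preserves these inequalities, and so does truncation at $1$, because $w\leq1$. So $h$ is a cover.

\emph{The gap.}
Since $f_t>2^{-j}$ on the support of $x_{t,j}$,
\[
\sum_j2^{1-j}\|x_{t,j}\|\leq\langle f_t,z_t\rangle=\langle w,z_t\rangle-\langle h_t,\ell_t\rangle.
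\]
Put $\theta_t:=\sum_j2^{1-j}(\|y_{t,j}\|-\|x_{t,j}\|)$. Then
\begin{equation}\label{eq:round}
\|h_t+y_t\|\leq\langle w,z_t\rangle+\langle h_t,1-\ell_t\rangle+\xi N+\theta_t.
\end{equation}
Restriction to $W_t$ preserves $\|x\|$ and does not increase $\|y\|$. So Proposition \ref{prop:match}(c) gives $\E\theta_t\leq O(N/k_0)\leq\xi N$.

At each vertex, $h_{t+1}^2\leq h_t^2-2\eta h_t(1-\ell_t)+\eta^2(\ell_t-1)^2$. We sum over $t$ and use $h_0=0$, $0\leq\ell_t\leq\omega$ and \eqref{eq:avgload}:
\[
\sum_th_t(1-\ell_t)\leq\frac\eta2\sum_t(\omega\ell_t+1)\leq\frac\eta2(2\omega+1)T\leq2\xi T.
\]
Averaging \eqref{eq:round} over $t$ now yields
\[
\|h\|\leq(1+\xi)\langle w,z\rangle+3\xi N+\frac1T\sum_t\theta_t.
\]
As $\langle w,z\rangle\leq\|z\|\leq N$, the expected gap is at most $5\xi N$.

\emph{Amplification.}
Stop the algorithm if it exceeds four times the bound on its expected cost. The gap is nonnegative, so by Markov's inequality a run finishes with gap at most $20\xi N$ with probability at least $1/2$. We perform $\lceil\log_2(2N)\rceil$ independent runs. With probability at least $1-1/(2N)$, one of them has this property. If none finishes, we return $z=0$, $h=1$ and $\widehat\Psi=0$.

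For a finished run, $\|h\|$ and $\langle w,z\rangle$ are the sums over $v$ of $h(v)$ and of $\sum_{e\ni v}w(e)z(e)/|e|$, respectively. Both summands lie in $[0,1]$, since $w>0$ on the support of $z$. By Hoeffding's inequality, $O(\log N)$ random vertices give estimates of all these sums within $\xi N$, with probability at least $1-1/(2N)$. We return the run with the smallest estimated gap, and let $\widehat\Psi$ be its estimate of $\langle w,z\rangle$. Its true gap is at most $24\xi N$. The total cost is
\[
O\big(DN^{1-2\gamma_0}\log N+DN^\xi\log^2N\big)=O(DN^{1-\gamma_0}).\qedhere
\]
\end{proof}

\subsection{Proofs of Theorems \ref{thm:main} and \ref{thm:weights}}
Put $\xi:=\delta/(30L)$ and $\gamma:=\gamma_0/L$. With absolute constants, $T=O(L^4\delta^{-2}\log(L/\delta))$ and $\log(2B)=O(L\log L)$. This gives the lower bound on $\gamma$ in Theorem \ref{thm:main}. Write $m:=|\IL|$. Since $m\leq N^L$, we have $mN^{-\gamma_0}\leq m^{1-\gamma}$.

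\begin{proof}[Proof of Theorem \ref{thm:main}]
Under cost access, order $V$ and index the columns by $(V\cup\{*\})^{L-1}$. Consider a column that consists of an increasing list of points other than $v$, followed by stars. Its entry in row $v$ is the set formed by $v$ and these points, if that set is an interaction. All other entries are blank. This is a table of $\IL$ with $D=(N+1)^{L-1}$. Put $V_0:=\emptyset$.

Under list access, put $D:=\lceil Lm/(\xi N)\rceil=O(m/N)$, taking $m$ as part of the input. Let $V_0$ be the set of points whose lists have more than $D$ entries. Then $|V_0|\leq\xi N$. Treating every interaction that meets $V_0$ as blank turns the lists into a table of $\IL[V\setminus V_0]$.

In both cases we apply Theorem \ref{thm:packing} and then reset $h$ to $1$ on $V_0$. The result is a packing and a cover of $\IL$. With probability at least $1-1/N$, their gap is at most $25\xi N$ and $|\widehat\Psi-\langle w,z\rangle|\leq\xi N$.

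Let $\pi$ be $z/N$ completed with singletons, and let $g:=1-Lh$. Then $\pi$ is feasible, and $g(e)\leq|e|-Lw(e)=1+c(e)$ for all $e\in\IL$. By \eqref{eq:reward},
\[
\sum_e(1+c(e))\pi(e)-\langle g,\mu\rangle=\frac LN\big(\|h\|-\langle w,z\rangle\big)\leq25L\xi\leq\delta.
\]
In particular, $L\langle w,z\rangle/N$ lies between $1-\OPT_L-25L\xi$ and $1-\OPT_L$. So $\widehat R:=L(\widehat\Psi/N-\xi)$ lies between $1-\OPT_L-27L\xi$ and $1-\OPT_L$. The preprocessing costs $O(DN^{1-\gamma_0})$ and a query costs $O(DN^\xi)$, which gives the stated bounds.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:weights}]
For a hypergraph with rewards $w\leq1$, linear programming duality gives
\[
\Psi(\mu):=\max\{\langle w,z\rangle:z\geq0,\ \ell_z\leq\mu\}=\min\{\langle h,\mu\rangle:h\text{ is a cover}\}.
\]
Put $Q:=\lceil N/\xi\rceil$ and $b(v):=\lfloor Q\mu(v)\rfloor$. Covers take values in $[0,1]$, so
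\[
0\leq\Psi(\mu)-\Psi(b/Q)\leq\|\mu-b/Q\|\leq\xi.
\]
Replace each vertex $v$ by $b(v)$ copies. There are between $N$ and $Q$ copies in total, and they can be indexed in $O(N)$ operations. Replace each edge by all sets obtained by choosing one copy of each of its vertices, with the same reward. The largest value of a packing in this new hypergraph is $Q\Psi(b/Q)$. Indeed, a packing projects to a function with load at most $b$. Conversely, such a function gives a packing when the weight of each edge is spread evenly over its lifts.

Under cost access, the new hypergraph has a table with $D=O(N^{L-1})$, built as in the preceding proof. Under list access, we first discard the edges that meet a point with more than $D_0:=\lceil\kappa Lm/(\xi N)\rceil$ interactions. There are at most $\xi N/\kappa$ such points. They have mass at most $\xi$, so $\Psi$ decreases by at most $\xi$. Since $b\leq O(\kappa)$, the new hypergraph then has a table with $D=D_0\cdot O(\kappa^{L-1})=O(\kappa^Lm/N)$.

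In both cases Theorem \ref{thm:packing} gives, with probability at least $1-1/N$,
\[
\Psi(\mu)-28\xi\leq\widehat\Psi/Q-\xi\leq\Psi(\mu),
\]
at a total cost of $O(N+DN^{1-\gamma_0})$. By \eqref{eq:reward}, $1-\OPT_L=L\Psi(\mu)$. This proves (a).

For (b), we use the reduction to packing from \cite{Qua,Aug}. Let $V$ be the disjoint union of the $L$ sets of $n$ points, and let $\mu:=(\mu_1,\dots,\mu_L)/L$. Take all transversal $L$-tuples as edges, with rewards $w:=1-C\geq0$. If $\ell_z\leq\mu$, the $L$ marginal deficits of $Lz$ have the same mass. Adding a multiple of their product turns $Lz$ into a coupling without decreasing its reward. Hence $\MOT(C)=1-L\Psi(\mu)$, and the estimate above applies.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}
We use the following result of \cite[Theorem 1]{ABRR}, in the bipartite form used in Section 4 of that paper. For every $\beta>0$ there is $\zeta\in(0,1)$ such that estimating the maximum matching size of a bipartite graph with $q$ vertices per side, within $\zeta q$ and with probability at least $2/3$, requires $\Omega(q^{2-\beta})$ adjacency matrix queries.

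\begin{proof}
Let $n$ be large, and put $q:=\lfloor\zeta n/(20L)\rfloor$, $\delta:=\zeta^2/(80L)$ and $P:=n^{L-2}$. Then $\delta n\leq\zeta q/2$. Let $\Gamma$ be a bipartite graph with $q$ vertices per side and maximum matching size $\lambda$. Pad both sides to size $n$ with isolated vertices.

For each pair $(u,v)$, draw an independent uniform key in $\{1,\dots,n\}^{L-2}$. Set $C(u,v,a):=0$ if $uv\in\Gamma$ and $a$ is the key of $(u,v)$. Set all other entries to $1$, and take uniform marginals. As in the preceding proof, $n(1-\MOT(C))$ is the fractional matching number of the hypergraph of zero entries.

This number is at most $\lambda$, because a fractional matching of zero entries projects to a fractional matching of the bipartite graph $\Gamma$. For the other direction, fix a maximum matching of $\Gamma$, and delete each of its edges whose key agrees in some coordinate with the key of another of its edges. The remaining edges lift to disjoint zero entries. The expected number of deletions is at most $Lq^2/n\leq\zeta q/20$. So, with probability at least $0.9$,
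\[
\lambda-\zeta q/2\leq n(1-\MOT(C))\leq\lambda.
\]
In that case an estimate of $\MOT(C)$ within $\delta$ gives an estimate of $\lambda$ within $\zeta q$.

Suppose that an algorithm estimates $\MOT(C)$ within $\delta$ using $\tau$ distinct queries. By taking the median of a constant number of runs, we may assume that it succeeds with probability at least $0.9$. To simulate it, we need to query $\Gamma$ at $(u,v)$ only when it guesses the key of that pair.

At most $2\tau/P$ pairs receive more than $P/2$ queries. Given the history of the simulation, a key that has not been guessed is uniform over its untried values. A query to such a pair with at most $P/2$ earlier queries therefore guesses the key with probability at most $2/P$. Hence the expected number of queries to $\Gamma$ is at most $4\tau/P$. We stop the simulation if this number exceeds $40\tau/P$. The resulting algorithm estimates $\lambda$ within $\zeta q$ with probability at least $0.7$. Thus $\tau=\Omega(Pq^{2-\beta})=\Omega(n^{L-\beta})$.

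For the last assertion, take $K=L$ classes of $n$ points each, with uniform $\mu$. Put $c(e):=|e|-1$ if $|e|<L$, and $c(e):=L-2+C(e)$ if $|e|=L$. The rewards are $0$ in the first case and $(1-C(e))/L$ in the second. Therefore
\[
1-\OPT_L=\frac{1-\MOT(C)}{L}.
\]
All costs are finite, so the lists can be given in an order that does not depend on $C$. Each access of either kind then reveals at most one entry of $C$, and the lower bound carries over.
\end{proof}

\end{document}
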